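\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{exa}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\newcommand{\MMSE}{\operatorname{MMSE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\title{IT formulae for the gamma channel:\\
uniform Gaussian approximation and sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Arras and Swan computed the derivative of the mutual information $I(r)$ of their quadratic gamma channel in the quality parameter $r$, for shapes $\alpha\ge1/2$ and inputs with a moment of order $\alpha+4$. We treat every $\alpha>0$ and every nonnegative input with finite mutual information. We show that $rI'(r)$ is a weighted mean-square error of the conditional mean in an explicit additive Gaussian channel, and that $I(r)$ is the mutual information of that channel, up to errors at most $C/(1+\sqrt\alpha)$ with $C$ absolute. For the mutual information this order is optimal. We also prove that $rI'(r)<1$ and that, as $\alpha\to\infty$, the supremum of $rI'(r)$ over inputs is $1-4^{1/3}a\,\alpha^{-1/3}+O(\alpha^{-1/2})$, where $-a$ is the largest zero of the Airy function. Finally, we answer both questions of Arras and Swan on the behaviour of $I(r)$ for large $r$.
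\end{abstract}

\section{Introduction}

The dependence between an input $X$ and an output $Y$ is measured in information theory by the \emph{mutual information} $I(X;Y)\in[0,\infty]$, the relative entropy of their joint law with respect to the product of the marginals. In estimation theory it is measured by the \emph{minimum mean-square error}
\[
\MMSE(X,Y)=E[\Var(X\mid Y)].
\]
This definition requires no integrability of $X$, and it is unchanged when a function of $Y$ is added to $X$. With $N$ an independent standard Gaussian, the two quantities are linked by the GSV identity of Guo, Shamai and Verd\'u \cite{GSV}:
\begin{equation}\label{GSV}
\frac{d}{dr}I(X;\sqrt rX+N)=\frac12\MMSE(X,\sqrt rX+N).
\end{equation}
Much is known about the right-hand side. It never exceeds $1/(2r)$, its decay is described by the MMSE dimension \cite{WVdim}, and \eqref{GSV} holds whenever the mutual information is finite \cite{WVfun}.

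Arras and Swan \cite{AS} found a counterpart of \eqref{GSV} for the quadratic channel
\begin{equation}\label{channel}
X\mapsto X_r=\gamma(\alpha-\tfrac12,\lambda)+\Big(\sqrt{rX}+\frac N{\sqrt{2\lambda}}\Big)^2,
\end{equation}
where $\gamma(\alpha-\frac12,\lambda)$ is an independent gamma variable. Put $\mathcal V_r=(\sqrt{rX}+N/\sqrt{2\lambda})/\sqrt{X_r}$. Their main result \cite[Proposition 10]{AS} states that, if $\alpha\ge1/2$ and $X>0$ has a moment of order $\alpha+4$, then
\begin{equation}\label{AS}
\frac d{dr}I(X;X_r)=\lambda\Big(E\big[XE[\mathcal V_r\mid X,X_r]^2\big]-E\big[E[\sqrt X\mathcal V_r\mid X_r]^2\big]\Big).
\end{equation}
For a $\gamma(\alpha,\lambda)$ input they bound \eqref{AS} by $\alpha/(1+r)$, and when $\alpha=1/2$ they show that $I(X;X_r)\sim\frac12\log r$. They ask whether this equivalence persists for $\alpha>1/2$, and which other inputs satisfy it \cite[Remark 12]{AS}.

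Formulae of type \eqref{AS} have since been derived for general diffusions by Wibisono, Jog and Loh \cite{WJL}, assuming smoothness and vanishing boundary terms; see \cite{FZGW} for jump-diffusions. In these formulae the quantity to be estimated depends in general on the output as well as on the input, so the theory of the Gaussian MMSE does not apply. For integer $\alpha$, the channel \eqref{channel} also appears in optical communications. Its capacity for $\alpha=1$ is studied in \cite{Lap,KS}, and Shevchenko et al.\ \cite[Theorem 3]{Shev} give the large $r$ expansion of the mutual information for integer $\alpha$ and exponential input. We know of no earlier Gaussian approximation of the derivative that is uniform in the input, the shape and $r$.

In this paper we prove such an approximation. The channel extends to all $\alpha>0$, and its mutual information is finite exactly when the Shannon entropy $H(\lfloor\sqrt X\rfloor)$ is finite. For every such input $X\ge0$, with $\Theta=\sqrt{\alpha+2\lambda rX}$, our main result is
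\begin{equation}\label{intro}
r\frac d{dr}I(X;X_r)=E\Big[\frac{\alpha+\lambda rX}{\alpha+2\lambda rX}\big(\Theta-E[\Theta\mid\Theta+N]\big)^2\Big]+O\Big(E\Big[\frac{1+\alpha+\Theta}{(1+\Theta)^3}\Big]\Big),
\end{equation}
where the implied constant is absolute. The difference $I(X;X_r)-I(\Theta;\Theta+N)$ obeys the same error bound. The proof has two ingredients. One is a stability result for the Gaussian channel whose constants do not depend on the input. The other is a local limit estimate for the score of $X_r$ after a square root transformation. Such transformations are classical for noncentral chi-square laws \cite{San}; we need one that controls the score uniformly in both parameters.

We also show that the left-hand side of \eqref{intro} is always less than $1$, and we use \eqref{intro} to find how close to $1$ it can be for large $\alpha$. In particular the Gaussian bound $1/2$ fails for large shapes. For fixed $\alpha$ and $r\to\infty$, the mutual information and its derivative are governed by the information dimension and the MMSE dimension of $\sqrt X$. This answers the two questions above.

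\subsection{Outline of the paper}
Section \ref{sec:gauss} contains the stability result, and Section \ref{sec:channel} collects properties of the gamma channel. In Section \ref{sec:exact} we extend \eqref{AS} to all shapes and inputs and prove the universal bound (Theorem \ref{th:exact}). Section \ref{sec:main} is devoted to \eqref{intro} (Theorem \ref{th:main}) and to the order of the error. In Section \ref{sec:asym} we study the best upper bound (Theorem \ref{th:airy}) and large values of $r$ (Theorem \ref{th:high}).

Throughout, $\br u=1+|u|$ and $\phi$ is the standard Gaussian density. Constants $C$ and $O(\cdot)$ are absolute unless a subscript or the text indicates otherwise. A relation $I=I'+O(\cdot)$ between two mutual informations includes the assertion that they are finite or infinite together.

\section{IT formulae for nearly Gaussian channels}\label{sec:gauss}

We start with two standard facts. For any channel, let $I_n$ be the mutual information when the input is conditioned on $\{|X|\le n\}$. Then
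\begin{equation}\label{trunc}
I_n\to I(X;Y)\quad\text{in }[0,\infty].
\end{equation}
Indeed $P(|X|\le n)I_n\le I(X;Y)$ by the chain rule, and $\liminf I_n\ge I(X;Y)$ by lower semicontinuity. Next, every real random variable $S$ satisfies
\begin{equation}\label{floor}
I(S;S+N)=H(\lfloor S\rfloor)+O(1)
\end{equation}
(compare \cite{GS}). This holds because $I(S;S+N\mid\lfloor S\rfloor)\le\frac12\log2$ and $H(\lfloor S\rfloor\mid S+N)\le H(\lfloor S\rfloor-\lfloor S+N\rfloor)\le C$.

We call $\eps:\R\to(0,1]$ a \emph{weight} if $\eps(t)\le\br{t-s}^3\eps(s)$ for all $s,t$.

\begin{prop}\label{stab}
Let $\eps$ be a weight and let $w:\R\to[0,1]$ be measurable. Let $\Theta$ be any real random variable, let $T$ have density $f_\theta$ given $\Theta=\theta$, and let $U=u_\Theta(T)$. Suppose that for all values $\theta$ of $\Theta$ and all $t\in\R$, with $W=t-\theta$,
\begin{equation}\label{hyp}
\big|\sqrt{f_\theta(t)}-\sqrt{\phi(W)}\big|+\big|u_\theta(t)\sqrt{f_\theta(t)}+W\sqrt{w(t)\phi(W)}\big|\le L\,\eps(\theta)\br W^{-6}.
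\end{equation}
Then
\begin{align}
\MMSE(U,T)&=E\big[w(\Theta+N)\Var(\Theta\mid\Theta+N)\big]+O_L(E[\eps(\Theta)]),\label{stab1}\\
I(\Theta;T)&=I(\Theta;\Theta+N)+O_L(E[\eps(\Theta)]).\label{stab2}
\end{align}
\end{prop}

\begin{proof}
Let $\pi$ be the law of $\Theta$. For fixed $t$, consider the following functions of $\theta$ as vectors in $L^2(\pi)$:
\[
a=\sqrt{f_\theta(t)},\qquad b=\sqrt{\phi(W)},\qquad x=u_\theta(t)a,\qquad x'=-\sqrt{w(t)}\,Wb.
\]
The two main terms in \eqref{stab1} are the integrals over $t$ of $\operatorname{dist}(x,\R a)^2$ and $\operatorname{dist}(x',\R b)^2$. Both $\|a-b\|$ and $\|x-x'\|$ are at most $R=L\|\eps(\theta)\br W^{-6}\|$. The orthogonal projections on $\R a$ and $\R b$ differ in norm by $\operatorname{dist}(b,\R a)/\|b\|\le R/\|b\|$. Also $\|x'\|^2\le\|W^2b\|\|b\|$. Hence
\begin{align*}
\big|\operatorname{dist}(x,\R a)^2-\operatorname{dist}(x',\R b)^2\big|
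&\le R^2+2R\|x'\|+R\|W^2b\|\\
&\le 3R^2/\eps(t)+2\eps(t)\|\br W^2b\|^2.
\end{align*}
The ratios $\eps(t)/\eps(\theta)$ and $\eps(\theta)/\eps(t)$ are at most $\br W^3$, so integration over $t$ gives \eqref{stab1}.

For \eqref{stab2} we may assume by \eqref{trunc} that $\Theta$ is bounded. From \eqref{hyp},
\begin{equation}\label{diff}
|f_\theta(t)-\phi(W)|\le C_L\eps(\theta)\br W^{-6}\le C_L\eps(t)\br W^{-3}.
\end{equation}
Let $\bar f$ and $\bar\phi$ be the densities of $T$ and $\Theta+N$. They are bounded and have finite variance, so their differential entropies $h$ are finite. Put $f^s=(1-s)\bar\phi+s\bar f$ and $\pi_\theta=P(\lfloor\Theta\rfloor=\lfloor\theta\rfloor)$. Since $f_\theta(t)-\phi(W)$ has zero integral in $t$,
\[
h(\bar\phi)-h(\bar f)=\int_0^1\!\!\iint\big(f_\theta(t)-\phi(W)\big)\log\frac{f^s(t)}{\pi_\theta}\,dt\,\pi(d\theta)\,ds.
\]
We have $f^s(t)\ge(1-s)\pi_\theta\,\phi(\br W)$, and therefore
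\[
\Big|\log\frac{f^s(t)}{\pi_\theta}\Big|\le C\br W^2+\log\frac1{1-s}+\frac{f^s(t)}{\pi_\theta}.
\]
By the first bound in \eqref{diff}, the first two terms contribute $O_L(E[\eps(\Theta)])$. The measure $\pi(d\theta)/\pi_\theta$ gives mass at most one to each interval $[j,j+1)$, $j\in\mathbb Z$, so $\int\br W^{-3}\pi(d\theta)/\pi_\theta\le C$. By the second bound in \eqref{diff}, the third term thus contributes at most $C_L\int\eps(t)f^s(t)dt$. This is $O_L(E[\eps(\Theta)])$, because $f_\theta(t)+\phi(W)\le C_L\br W^{-6}$.

We have shown that $|h(\bar f)-h(\bar\phi)|\le C_LE[\eps(\Theta)]$. For a Dirac mass this reads $|h(f_\theta)-h(\phi)|\le C_L\eps(\theta)$. The two bounds together give \eqref{stab2}.
\end{proof}

\section{The gamma channel and its score}\label{sec:channel}

Let $\alpha,\lambda,r>0$ and $X\ge0$, and write $\mu=\lambda rX$. Given $X$, let $K$ be Poisson with mean $\mu$. Given $(X,K)$, let $X_r$ be $\gamma(\alpha+K,\lambda)$. For $\alpha\ge1/2$ this is the channel \eqref{channel}, as the conditional moment generating functions show. We work with $Y=\lambda X_r$. With $\gamma_b(y)=y^{b-1}e^{-y}/\Gamma(b)$, its conditional density is
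\[
p_\mu(y)=\sum_{k\ge0}\frac{e^{-\mu}\mu^k}{k!}\gamma_{\alpha+k}(y)=e^{-\mu-y}y^{\alpha-1}F(\mu y),\qquad F(z)=\sum_{k\ge0}\frac{z^k}{k!\,\Gamma(\alpha+k)}.
\]
We write $P_\mu$ and $E_\mu$ when conditioning on $\mu$. Comparison with $\sum z^j/j!^2$ gives
\begin{equation}\label{Fbound}
\alpha\le\Gamma(\alpha+1)F(z)\le(\alpha+z)e^{2\sqrt z}.
\end{equation}
Put $\theta=\sqrt{\alpha+2\mu}$. The $n$th conditional cumulant of $Y$ is $(n-1)!\,\alpha+n!\,\mu\le n!\,\theta^2$, and its mean is $\alpha+\mu\ge\theta^2/2$. Hence, for every $k$,
\begin{equation}\label{mom}
E_\mu|Y-\alpha-\mu|^k\le C_k\br\theta^k,\qquad P_\mu(Y\le1)\le C_k\br\theta^{-k}.
\end{equation}

Let $R_\alpha=\mathrm I_\alpha/\mathrm I_{\alpha-1}$ be the ratio of modified Bessel functions, and set
\[
m(z)=\frac{zF'(z)}{F(z)}=\sqrt z\,R_\alpha(2\sqrt z),\quad \Delta=\sqrt{\alpha^2+4z},\quad m_0=\frac{\Delta-\alpha}2,\quad\zeta=m-m_0.
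\]
Thus $m_0(m_0+\alpha)=z$. The following bounds are of the kind studied by Amos \cite{Amos}.

\begin{lem}\label{lem:m}
For all $\alpha,z>0$ we have $zm'+m^2+(\alpha-1)m=z$, and
\[
m\le\frac z\alpha,\qquad 0\le m-\frac z{\alpha+z}\le z,\qquad 0\le\zeta\le\frac m{m+\alpha},\qquad\Big|\zeta-\frac14\Big|\le\frac{3(1+\alpha)}\Delta.
\]
\end{lem}

\begin{proof}
Let $P(J=k)$ be proportional to $z^k/(k!\,\Gamma(\alpha+k))$. Then $J$ has mean $m$ and variance $zm'$. A shift of the index gives $E[J(J+\alpha-1)]=z$, which is the differential equation. It also gives $m/z=E[1/(\alpha+J)]$. So $m/z$ is at most $1/\alpha$ and is nonincreasing in $z$, whence $0\le zm'\le m$.

Since $P(J=1)/P(J=0)=z/\alpha$, we have $P(J=1)\le z/(\alpha+z)\le P(J\ge1)$. Together with $E[J;J\ge2]\le z$, this proves the second bound. The third follows from $\zeta\,(m+m_0+\alpha)=m-zm'\in[0,m]$. As $m_0'=1/\Delta$, the last identity can be rewritten as
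\[
z\zeta'+\Delta\big(\zeta-\tfrac14\big)=\zeta-\zeta^2-\frac\alpha2+\frac{\alpha^2}{4\Delta}.
\]
The right-hand side has modulus at most $1+\alpha$, and $\Delta\ge\Delta(z)/2$ on $[z/4,z]$. Variation of constants on this interval gives $|\zeta(z)-\frac14|\le2^{-\Delta(z)}+2(1+\alpha)/\Delta(z)$, which implies the fourth bound.
\end{proof}

From now on $m,m_0,\Delta,\zeta$ are evaluated at $z=\mu y$ (or $\mu Y$), and $D=y-\alpha-\mu$. Since $(m_0+\alpha-y)(m_0+y)=-yD$, the score is
\begin{equation}\label{score}
\partial_y\log p_\mu(y)=\frac{m+\alpha-1-y}y=-\frac D{m_0+y}-\frac{1-\zeta}y.
\end{equation}
The differential equation of Lemma \ref{lem:m} then gives
\begin{equation}\label{cont}
\mu\,\partial_\mu p_\mu=(m-\mu)p_\mu=-\partial_y(mp_\mu).
\end{equation}

\section{An exact formula and a universal bound}\label{sec:exact}

The estimation quantity attached to the channel is
\[
\cE(r)=\lambda\MMSE\big(\sqrt X\,R_\alpha(2\lambda\sqrt{rXX_r}),\,X_r\big)=\frac1r\MMSE\big(m/\sqrt Y,\,Y\big).
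\]

\begin{theo}\label{th:exact}
Let $\alpha,\lambda>0$ and let $X$ be any nonnegative random variable. Then $\cE$ is continuous on $(0,\infty)$, and for all $r>0$,
\[
I(X;X_r)=\int_0^r\cE(s)\,ds\in[0,\infty],\qquad 0\le r\,\cE(r)<1.
\]
In particular, if $I(X;X_r)$ is finite for one $r$, then it is finite for all $r$ and its derivative is $\cE(r)$.
\end{theo}

\begin{rem}
For $\alpha\ge1/2$, \cite[Proposition 5]{AS} applied to a constant input gives $E[\mathcal V_r\mid X,X_r]=R_\alpha(2\lambda\sqrt{rXX_r})$. So $\cE(r)$ is the right-hand side of \eqref{AS}. The form of the identity is thus that of \cite{AS,WJL}. What Theorem \ref{th:exact} adds is the range of validity and the bound.
\end{rem}

\begin{proof}
\emph{The bound.} We use the Bayes estimator for the flat prior on $\mu$. Let $q=\sum_{k\ge0}\gamma_{\alpha+k}$ and $g=q^{-1}\sum_kk\gamma_{\alpha+k}$. From $\gamma_{b+1}'=\gamma_b-\gamma_{b+1}$ we get $q(y)=\gamma_\alpha(y)+\int_0^y\gamma_\alpha$ and $(gq)'=q$. In particular $g\le C_\alpha y$. The function $\ell=\log(p_\mu/q)$ satisfies $\ell'=(m-g)/y$ and $|\ell|\le C_{\alpha,\mu}\br y$. Integrate by parts, using \eqref{cont}. The boundary terms are $O_{\alpha,\mu}(y^\alpha)$ at zero and decay exponentially at infinity, so
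\[
\rho(\mu):=E_\mu\Big[\frac{(m-g)^2}Y\Big]=\int mp_\mu\ell'-\int gq\Big(\frac{p_\mu}q\Big)'=1+\int(m-\mu)p_\mu\ell.
\]
Denote convolution with $\gamma_1$ by a superscript $+$. The series show that $mp_\mu=\mu p_\mu^+$ and $q^+=q-\gamma_\alpha<q$. Nonnegativity of relative entropy, the inequality $q^+<q$ and the log-sum inequality give, in this order,
\[
\int p_\mu^+\ell\le\int p_\mu^+\log\frac{p_\mu^+}q<\int p_\mu^+\log\frac{p_\mu^+}{q^+}\le\int p_\mu\ell.
\]
Thus $\rho(\mu)<1$ for $\mu>0$, and $\rho(0)=1$. It follows that $r\cE(r)\le E[\rho(\mu)]<1$, unless $X=0$ almost surely, in which case $\cE=0$.

\emph{Continuity.} With the expectation taken over $X$,
\begin{equation}\label{minform}
r\cE(r)=\int_0^\infty\min_{c\in\R}E\big[(m-c)^2p_\mu(y)\big]\frac{dy}y.
\end{equation}
For fixed $y$ and $j=0,1,2$, the function $\mu\mapsto m^jp_\mu(y)$ is bounded and continuous by \eqref{Fbound}. So the integrand is continuous in $r$. It is dominated by the expression obtained with $c=g(y)$. That expression is continuous in $r$, and so is its integral $E[\rho(\lambda rX)]$, since $\rho$ is bounded and continuous. The generalized dominated convergence theorem shows that $\cE$ is continuous.

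\emph{The identity.} Suppose first that $X$ is bounded. Let $\bar p$ be the density of $Y$ and $\bar m=E[m\mid Y]$. For bounded $r$, \eqref{Fbound} gives $c\gamma_\alpha\le p_\mu\le c^{-1}e^{y/2}\gamma_\alpha$ for some $c>0$ independent of $y$ and $\mu$, and we have $m\le\mu y/\alpha$. These bounds show that $I(X;X_r)\to0$ as $r\to0$. They also justify differentiating under the integral and integrating by parts. By \eqref{cont} and \eqref{score},
\[
r\frac d{dr}I(X;X_r)=-E\int\partial_y(mp_\mu)\log\frac{p_\mu}{\bar p}\,dy=E\Big[\frac{m(m-\bar m)}Y\Big]=r\cE(r).
\]
In general, let $\cE_n$ correspond to $X$ conditioned on $\{X\le n\}$. Then $P(X\le n)\,r\cE_n(r)$ is \eqref{minform} with $\mathbf 1_{X\le n}$ inside the expectation, so it increases to $r\cE(r)$. Monotone convergence and \eqref{trunc} complete the proof.
\end{proof}

\section{The gamma channel and the Gaussian MMSE}\label{sec:main}

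For $t\in\R$ we now set
\[
w(t)=\frac12\Big(1+\frac\alpha{\max(t,\sqrt\alpha)^2}\Big),\qquad\eps(t)=\min\big\{1,\ \br t^{-2}+\alpha\br t^{-3}\big\}.
\]
The function $\eps$ is a weight. For $\theta=\sqrt{\alpha+2\mu}$ we have
\[
w(\theta)=\frac{\alpha+\mu}{\alpha+2\mu},\qquad\br\theta^{-2}\le\eps(\theta)=\frac{1+\alpha+\theta}{\br\theta^3}\le\frac1{\br\theta}\le\frac1{1+\sqrt\alpha}.
\]

\begin{theo}[Uniform gamma GSV formula]\label{th:main}
Let $\alpha,\lambda,r>0$, let $X$ be any nonnegative random variable, and put $\Theta=\sqrt{\alpha+2\lambda rX}$. Then, with absolute constants,
\begin{align}
r\,\cE(r)&=E\big[w(\Theta)\big(\Theta-E[\Theta\mid\Theta+N]\big)^2\big]+O(E[\eps(\Theta)]),\label{main1}\\
I(X;X_r)&=I(\Theta;\Theta+N)+O(E[\eps(\Theta)]).\label{main2}
\end{align}
Formula \eqref{main1} also holds with $w(\Theta+N)$ in place of $w(\Theta)$.
\end{theo}

\begin{rem}
For fixed $\alpha$ the error is $O_\alpha(E[1/(1+\lambda rX)])$. Taking suprema in \eqref{main2} shows that, under any constraint on the law of $X$, the capacities of the two channels differ by at most $C/(1+\sqrt\alpha)$.
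\end{rem}

\subsection{Proof of the formula}
For $t\ge0$ let
\[
y(t)=\int_0^t\max(s,\sqrt\alpha)\,ds-\frac12,
\]
and let $t_0\in(0,\sqrt3]$ solve $y(t_0)=1$. If $Y>1$, define $T$ by $y(T)=Y$. If $Y\le1$, let $T$ be an independent uniform variable on $[-1,0]$. Dots denote right derivatives in $t$. Given $\Theta=\theta$, the density $f_\theta$ of $T$ equals $\dot y\,p_\mu(y)$ on $(t_0,\infty)$, equals $P_\mu(Y\le1)$ on $[-1,0]$, and vanishes elsewhere. For $t>t_0$ put
\[
u_\theta(t)=\frac{\sqrt y}{\dot y}\,\partial_t\log f_\theta(t)=\sqrt y\,\partial_y\log p_\mu(y)+\frac{\sqrt y\,\ddot y}{\dot y^2},
\]
and put $u_\theta(t)=0$ otherwise.

\begin{lem}\label{local}
These functions satisfy \eqref{hyp} for all $\alpha>0$, $\theta\ge\sqrt\alpha$ and $t\in\R$, with an absolute constant $L$.
\end{lem}

\begin{proof}
\emph{Tails.} We first show that for all $k$ and $t$,
\begin{equation}\label{crude}
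(1+u_\theta(t)^2)f_\theta(t)\le C_k\br\theta^4\br W^{-k}.
\end{equation}
On $[-1,0]$ this follows from \eqref{mom}, since $\br W\le2\br\theta$ there. Let $t>t_0$. Then $D+\frac12=\int_\theta^t\dot y$, so
\[
\dot y\le\br\theta\br W,\qquad|D|\le\br\theta\br W^2,\qquad|D|+\tfrac12\ge\tfrac12|W|\max(\theta,|W|).
\]
The last inequality implies $\br W\le C(1+|D|/\br\theta)$. Since $1<y\le\dot y^2$ and $0\le\ddot y\le1$, formula \eqref{score} gives $|u_\theta|\le|D|+2$. It also shows that $\log p_\mu$ is $(|D|+2)$-Lipschitz on $[y,y+1]$. By \eqref{mom} and Markov's inequality,
\[
p_\mu(y)\le2(|D|+2)P_\mu(y\le Y\le y+1)\le C_k(|D|+2)\br W^{-k}.
\]
As $k$ is arbitrary, \eqref{crude} follows.

Let $\theta_*$ be a large absolute constant. If $\theta\le\theta_*$ or $|W|>\theta^{1/4}$, then $\br\theta\le C\br W^4$. Since $\eps(\theta)\ge\br\theta^{-2}$, \eqref{crude} and the decay of $\phi$ then bound each of the four terms in \eqref{hyp} separately by $C\eps(\theta)\br W^{-6}$. In particular the set $\{|W|>\theta^{1/4}\}$ has mass $O(\eps(\theta))$ under both densities.

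\emph{The centre.} Let $\theta>\theta_*$ and $|W|\le\theta^{1/4}$. Put $\delta=\eps(\theta)\br W^2\le4\theta^{-1/2}$, and note that $\theta^{-2}+\alpha\theta^{-3}=O(\eps(\theta))$. We have
\[
y=\tfrac12(t^2+\alpha-1)+O(\theta\delta),\qquad\dot y=t+O(\theta\delta),\qquad\ddot y/\dot y=1/t+O(\delta).
\]
Indeed, the errors vanish if $t\ge\sqrt\alpha$. Otherwise they equal $-\frac12(\sqrt\alpha-t)^2$, $\sqrt\alpha-t$ and $-1/t$; in that case $\sqrt\alpha-t\le|W|$ and $\alpha\ge\theta^2/4$, so that $1/\theta=O(\eps(\theta))$. Using $2\mu=\theta^2-\alpha$, we deduce
\begin{align*}
D&=\tfrac12W(t+\theta)-\tfrac12+O(\theta\delta),\\
\Delta^2&=\theta^2t^2+\alpha(\theta^2-t^2)+O(\theta^2+\theta^3\delta)=\theta^2t^2(1+O(\delta)),\\
m_0+y&=\tfrac12t(t+\theta)(1+O(\delta)),
\end{align*}
as well as $\dot y/y=2/t+O(\delta)$ and $y/\dot y^2=w(t)+O(\delta)$. Lemma \ref{lem:m} gives $\zeta=\frac14+O((1+\alpha)\theta^{-2})$. We insert these estimates in \eqref{score}. The terms of order $1/t$ cancel:
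\[
\partial_t\log f_\theta=-\Big(W-\frac1{2t}\Big)-\frac3{2t}+\frac1t+O(\delta\br W)=-W+O(\eps(\theta)\br W^3).
\]
Since $w\ge\frac12$, this gives $u_\theta=-\sqrt{w(t)}\,W+O(\eps(\theta)\br W^3)$. The quantity $\eps(\theta)\br W^4$ is bounded in the present range, so integration gives
\[
f_\theta(t)=c_\theta\,\phi(W)\big(1+O(\eps(\theta)\br W^4)\big).
\]
Both densities give this range mass $1-O(\eps(\theta))$. Hence $c_\theta=1+O(\eps(\theta))$, and \eqref{hyp} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Proposition \ref{stab} applies to $T$ and $U=u_\Theta(T)$. We must estimate what was discarded on $\{Y\le1\}$.

Conditionally on this event, $X\to K\to Y$ is still a Markov chain. Bounding the entropy of $K$ by its cross-entropy with the law $(2^{-k-1})_{k\ge0}$, we get
\[
0\le I(X;Y)-I(X;T)=P(Y\le1)\,I(X;Y\mid Y\le1)\le E[K+1;\,Y\le1].
\]
By Cauchy--Schwarz and \eqref{mom}, $E_\mu[K+1;Y\le1]\le C\br\theta^{-2}\le C\eps(\theta)$. Since $\Theta$ determines $X$, \eqref{main2} follows from \eqref{stab2}.

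On $\{Y>1\}$ the variables $U$ and $m/\sqrt Y$ differ by a function of $Y$. Therefore
\[
0\le r\cE(r)-\MMSE(U,T)\le E\Big[\frac1Y\Big(m-\frac Y{\alpha+Y}\Big)^2;\,Y\le1\Big].
\]
For $y\le1$, Lemma \ref{lem:m} and \eqref{Fbound} give
\[
\Big|m-\frac y{\alpha+y}\Big|\le\mu y+\frac{\alpha y|\mu-1|}{(\alpha+\mu y)(\alpha+y)},\qquad p_\mu(y)\le\frac{e^{2\sqrt\mu-\mu}}{\Gamma(\alpha+1)}\,\frac{\alpha+\mu y}y.
\]
As $\int_0^1\alpha(\alpha+y)^{-2}dy\le1$, the last expectation is, conditionally on $\mu$, at most
\[
\frac{2e^{2\sqrt\mu-\mu}}{\Gamma(\alpha+1)}\big(\mu^2(\alpha+\mu)+(\mu-1)^2\big)\le C\br\theta^{-2}.
\]
With \eqref{stab1}, this proves \eqref{main1} in the form with $w(\Theta+N)$.

To pass to $w(\Theta)$, note that $|w(t)-w(\theta)|\le C\eps(\theta)\br W^2$. Indeed, if $\theta\le1$ or $|W|\ge\theta/2$ then $\eps(\theta)\br W^2\ge\frac14$, and otherwise $|w'|\le8\alpha\theta^{-3}$ between $\theta$ and $t$. Let $\hat N=E[N\mid\Theta+N]$, so that $\Theta-E[\Theta\mid\Theta+N]=\hat N-N$. The weight property and the conditional Jensen inequality give
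\[
E\big[\eps(\Theta)\br N^2(N-\hat N)^2\big]\le CE\big[\eps(\Theta+N)(\br N^{10}+\hat N^4)\big]\le CE[\eps(\Theta)].\qedhere
\]
\end{proof}

\subsection{A lower bound for the error}
The uniform order $\alpha^{-1/2}$ in \eqref{main2} cannot be improved, even by another choice of $\Theta$.

\begin{prop}\label{opt}
There is $c_0>0$ with the following property. For all large $\alpha$, all $\lambda,r>0$ and every map $\vartheta:[0,\infty)\to\R$, some two-valued input satisfies
\[
|I(X;X_r)-I(X;\vartheta(X)+N)|\ge c_0\,\alpha^{-1/2}.
\]
\end{prop}

\begin{proof}
Put $\eta=\alpha^{-1/2}$ and fix $c\in(0,1]$. Let $\mu=\xi/\eta$, where $\xi$ equals $c$ with probability $b\in\{\frac13,\frac23\}$ and $0$ otherwise. By reflection, a Gaussian channel with two input points has the same mutual information for both values of $b$. So it suffices to show that the two values of $I(X;X_r)$ differ by at least a constant times $\eta$.

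Let $g_\xi(s)$ be the conditional density of $\eta(Y-\alpha)$, and let $W=s-\xi$. For $|s|\le\eta^{-1/10}$, Lemma \ref{lem:m} gives $m=O(1/\eta)$, $\zeta=O(\eta)$ and $m_0=\mu y/(m_0+\alpha)=\mu(1+O(\eta\br s))$. Hence \eqref{score} becomes
\[
\partial_s\log g_\xi=-W+\eta(W^2+2\xi W-1)+O(\eta^2\br s^3).
\]
By \eqref{mom}, the mass outside this range is $O(\eta^2)$. Integrating and normalizing, we get
\[
g_\xi(s)=\phi(W)\big(1+\eta\,\Pi_\xi(W)+O(\eta^2\br s^6)\big),\quad\Pi_\xi(W)=\xi(W^2-1)+\tfrac13(W^3-3W).
\]
With $\bar g=E[g_\xi]$, the mutual information is the integral over $s$ of $E[g_\xi\log(g_\xi/\bar g)]$, which lies between $0$ and $\bar g\log3$. We use this bound outside the range and Taylor's formula inside it. With $\imath_\xi(s)=\log\big(\phi(s-\xi)/E[\phi(s-\xi)]\big)$, the result is
\[
I(X;X_r)=I(\xi;\xi+N)+\eta\,E[\Pi_\xi(N)\,\imath_\xi(\xi+N)]+O(\eta^2).
\]
Let $\beta=P(\xi=c\mid\xi+N)$. As functions of the output, $\beta'=c\beta(1-\beta)$ and $\imath_\xi''=-c\beta'$. Gaussian integration by parts shows that the coefficient of $\eta$ is
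\[
E\big[\xi\,\imath_\xi''+\tfrac13\imath_\xi'''\big]=-\tfrac13c^3E[\beta-\beta^3].
\]
As $c\to0$, $E[\beta-\beta^3]$ tends to $b-b^3$, which is $8/27$ or $10/27$. A small fixed $c$ therefore gives two different coefficients.
\end{proof}

\section{Bounds and asymptotics}\label{sec:asym}

\subsection{The best upper bound}
Let $\kappa(\alpha)$ be the supremum of $r\frac d{dr}I(X;X_r)$ over all inputs with finite mutual information. By scaling it does not depend on $r$ or $\lambda$, and Theorem \ref{th:exact} gives $\kappa(\alpha)\le1$. Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

\begin{theo}\label{th:airy}
As $\alpha\to\infty$,
\[
\kappa(\alpha)=1-4^{1/3}a\,\alpha^{-1/3}+O(\alpha^{-1/2}).
\]
In particular the constant $1$ in Theorem \ref{th:exact} is the best one valid for all shapes.
\end{theo}

\begin{rem}
We use \eqref{main1} to reduce the problem to a principal eigenvalue. For the Gaussian Bayes risk this idea is due to Bickel \cite{Bickel} and Levit \cite{Levit}.
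\end{rem}

\begin{proof}
Put $\eta=\alpha^{-1/2}$, $\ell=(4/\eta)^{1/3}$ and $\Lambda=4a\ell^{-2}=4^{1/3}a\alpha^{-1/3}$. The function $\omega(u)=w(\sqrt\alpha+u)$ is nonincreasing and $\eta$-Lipschitz, takes values in $[\frac12,1]$, and satisfies
\begin{equation}\label{omega}
\eta u_+-\tfrac32\eta^2u_+^2\le1-\omega(u)\le\eta u_+.
\end{equation}
Let $\psi^2$, with $\psi>0$, be the density of $Z=\Theta-\sqrt\alpha+N$. Then $E[N\mid Z]=-2(\psi'/\psi)(Z)$ and $E[\omega(Z)(N^2-1)]=O(\eta)$. By Theorem \ref{th:main}, $r\cE(r)=E[\omega(Z)\Var(N\mid Z)]+O(\eta)$. Hence
\[
1-r\cE(r)=Q(\psi)+O(\eta),\qquad Q(\psi)=\int_\R\big(4\omega\psi'^2+(1-\omega)\psi^2\big).
\]
We must show that the infimum of $Q(\psi)$ over inputs is $\Lambda+O(\eta)$.

Let $A(v)$ be $\mathrm{Ai}(v-a)$, normalized in $L^2(0,\infty)$. Then $A(0)=0$, $A''=(v-a)A$ and $\int_0^\infty(A'^2+vA^2)=a$. Take $\Theta=\sqrt\alpha+\ell V$, where $V$ has density $A^2$. This input has finite mutual information by \eqref{main2} and \eqref{floor}. Fisher information decreases under convolution, so
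\[
Q(\psi)\le4\ell^{-2}\int_0^\infty A'^2+\eta\ell E[V]+\eta=\Lambda+\eta.
\]

Conversely, consider any input with $Q(\psi)\le\Lambda$. Since $\Theta\ge\sqrt\alpha$, we have $2\psi'(u)/\psi(u)\ge-u$. So $\psi(u)\le\psi(0)e^{-u^2/4}$ for $u\le0$. With $b=(1-e^{-1/4})^{-2}$, it follows that $\psi(0)^2/b\le\int_{-1}^0\psi'^2\le\Lambda$. Let $\tilde\psi$ equal $\psi$ on $[0,\infty)$ and $\psi(0)(1+u/b)_+$ on $(-\infty,0)$. Then $Q(\tilde\psi)\le Q(\psi)$ and $\|\tilde\psi\|_2^2\ge1-C\Lambda$. As $\Lambda^2=O(\eta)$, it remains to prove that
\begin{equation}\label{spec}
Q(\varphi)\ge(\Lambda-C\eta)\|\varphi\|_2^2\quad\text{for all }\varphi\in H^1(\R)\text{ vanishing on }(-\infty,-b].
\end{equation}

We use the usual IMS localization. Let $R=\eta^{-1/2}$. Choose smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ and $|\chi_i'|\le C/R$, supported in $(-\infty,2R]$ and $[R,\infty)$ respectively. Then $Q(\chi_1\varphi)+Q(\chi_2\varphi)\le Q(\varphi)+C\eta\|\varphi\|_2^2$, so the two pieces can be treated separately. On $[R,\infty)$, \eqref{omega} gives $1-\omega\ge\eta^{1/2}-\frac32\eta\ge\Lambda$ for small $\eta$, which settles the second piece.

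Now let $\varphi$ be supported in $[-b,2R]$. Put $s=u+b+1\in[1,3R]$ and $M(u)=\ell^{-1}(A'/A)(s/\ell)$, so that $4(M'+M^2)=\eta s-\Lambda$. The standard asymptotics of $\mathrm{Ai}$ give $(A'/A)^2\le C(v^{-2}+v)$, whence $sM^2\le C(1+\eta s^2)\le C$. We use $\omega\varphi'^2\ge M(\varphi^2)'-M^2\varphi^2/\omega$ and integrate by parts:
\[
Q(\varphi)\ge\int\Big(\Lambda+(1-\omega-\eta s)-4M^2\frac{1-\omega}\omega\Big)\varphi^2.
\]
By \eqref{omega}, $1-\omega-\eta s\ge-C\eta$ and $M^2(1-\omega)/\omega\le2\eta sM^2\le C\eta$ on the support. This proves \eqref{spec}.
\end{proof}

\subsection{Large values of the channel quality}
Put $G_r=\sqrt{2\lambda rX}+N$. The lower and upper \emph{information dimensions} of $S$ are the lower and upper limits of $H(\lfloor sS\rfloor)/\log s$ as $s\to\infty$. Its lower and upper \emph{MMSE dimensions} \cite{WVdim} are those of $s\MMSE(S,\sqrt sS+N)$.

\begin{theo}\label{th:high}
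Fix $\alpha,\lambda>0$ and $X\ge0$. Then $I(X;X_r)$ is finite if and only if $H(\lfloor\sqrt X\rfloor)<\infty$. In that case, as $r\to\infty$,
\[
I(X;X_r)=I(X;G_r)+o(1),\qquad\frac d{dr}I(X;X_r)=\lambda\MMSE(\sqrt X,G_r)+o(1/r).
\]
Consequently the lower and upper limits of $I(X;X_r)/(\frac12\log r)$ are the information dimensions of $\sqrt X$, and those of $2r\frac d{dr}I(X;X_r)$ are its MMSE dimensions. In particular $I(X;X_r)\sim\frac12\log r$ if and only if $\sqrt X$ has information dimension one.
\end{theo}

\begin{proof}
Index the channel by $\theta'=\sqrt{2\mu}$ instead of $\theta$. We have
\[
0\le\theta-\theta'\le C_\alpha/\br{\theta'},\qquad0\le w(t)-\tfrac12\le C_\alpha\br{t-\theta'}/\br{\theta'}.
\]
By Lemma \ref{local} and the mean value theorem, \eqref{hyp} holds for this indexing, with $w\equiv\frac12$, the weight $1/\br t$ and a constant $L$ depending on $\alpha$. The proof of Theorem \ref{th:main} then shows that
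\begin{equation}\label{two}
I(X;X_r)-I(X;G_r)\qquad\text{and}\qquad r\cE(r)-\lambda r\MMSE(\sqrt X,G_r)
\end{equation}
are $O_\alpha(E[1/\br{\sqrt{2\lambda rX}}])$, the two informations being finite together. The finiteness criterion follows from \eqref{floor} at $r=1/(2\lambda)$ and Theorem \ref{th:exact}. If $X>0$ almost surely, both differences tend to zero by dominated convergence.

Suppose now that $B=\mathbf 1_{X>0}$ is not constant; the case $X=0$ is trivial. Let $(S,V)$ stand for either $(Y,(m-Y)/\sqrt Y)$ or $(G_r,N/\sqrt2)$. The two error terms compared in \eqref{two} are the two values of $\MMSE(V,S)$.

In both cases $E[V^4]\le C_\alpha$. In the first case this is seen from \eqref{mom}. On $\{Y\ge(\alpha+\mu)/2\}$, \eqref{score} gives $|V|\le C_\alpha(|D|+1)/\br\theta$. The complement has conditional probability at most $C_\alpha\br\theta^{-12}$, and on it $|V|\le(1+\mu/\alpha)\sqrt Y\le C_\alpha\br\theta^3$.

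Let $q_j$ be the density of $S$ on the event $\{B=j\}$, and let $v_j=E[V\mid S,B=j]$. The law of $S$ is fixed on $\{B=0\}$, while $S\to\infty$ in probability on $\{B=1\}$. So $\int\min(q_0,q_1)\to0$. By Fano's inequality $I(B;S)\to H(B)$. By Cauchy--Schwarz,
\begin{align*}
\MMSE(V,S)-\MMSE(V,(S,B))&=\int\frac{q_0q_1}{q_0+q_1}(v_0-v_1)^2\\
&\le4\Big(E[V^4]\int\min(q_0,q_1)\Big)^{1/2}\to0.
\end{align*}
Given $B=0$, the information and the estimation error vanish in both channels. Hence, up to $o(1)$, each difference in \eqref{two} is $P(B=1)$ times the same difference for $X$ conditioned on $\{X>0\}$. It therefore tends to zero. The statements on dimensions follow from \eqref{floor} and the definitions.
\end{proof}

\begin{exa}
Suppose that $E[X]<\infty$ and that $\sqrt X$ has finite differential entropy. Then $h(\sqrt X+sN)\to h(\sqrt X)$ as $s\to0$: convolution increases entropy, and relative entropy with respect to a Gaussian is lower semicontinuous. Theorem \ref{th:high} gives
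\[
I(X;X_r)=\frac12\log\frac{\lambda r}{\pi e}+h(\sqrt X)+o(1).
\]
For exponential input and integer $\alpha$ this agrees with \cite{Shev}. For a $\gamma(\alpha,\lambda)$ input and any $\alpha>0$ it reads
\[
I(X;X_r)=\frac12\log\frac r{4\pi e}+\alpha+\log\Gamma(\alpha)+\Big(\frac12-\alpha\Big)\frac{\Gamma'(\alpha)}{\Gamma(\alpha)}+o(1).
\]
So the first question of \cite[Remark 12]{AS} has a positive answer, and the bound $\alpha\log(1+r)$ of \cite{AS} is asymptotically too large by the factor $2\alpha$ when $\alpha>1/2$. At $\alpha=1/2$ the expansion is $\frac12\log r-\log2+o(1)$, so the lower bound of \cite{AS} is asymptotically exact.
\end{exa}

\begin{rem}
We have not tracked the absolute constants in Theorem \ref{th:main}, and we have not determined $\kappa(\alpha)$ for fixed $\alpha$. It would be interesting to know exactly which shapes obey the Gaussian bound $\kappa(\alpha)\le1/2$.
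\end{rem}

\end{document}
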